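# Can Perturbation Remove Degeneracy from the Pareto Front of a Multi-Objective MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ju and Shroff showed that, in almost every multi-objective Markov decision process (MO-MDP), neighboring Pareto vertices are attained by policies that differ in one state. This yields an algorithm that visits each vertex once. The standard way to extend such an algorithm to all instances is to perturb the input slightly. We show that this can be exponentially costly, however the perturbation is chosen. We construct a two-objective MDP with $S$ states, a constant number of actions and a *constant* number of Pareto vertices. Every sufficiently close MDP either has $2^{\Omega(S)}$ Pareto vertices or has two neighboring vertices whose policies differ in $\Omega(S)$ states. Both rewards and transition probabilities may be perturbed, with full knowledge of the instance. Two positive results delimit the obstruction. Any single degenerate edge can be resolved into at most $S$ edges, and a whole two-objective front can be resolved at a cost polynomial in the numbers of states and actions and in the effective horizon.

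## 1 Introduction

The Pareto front of an MO-MDP lies on the boundary of a polytope whose vertices are returns of deterministic policies. Li, Ju and Shroff [1] established the *distance-one property*: outside a null set of transition kernels and rewards, the two ends of an edge are attained by policies that differ in a single state. Their algorithm uses this to walk along the front, with one iteration per vertex.

The null set contains natural models. For example, two copies of the same subproblem switch actions at the same preference. The usual remedy is to move to a nearby generic instance, numerically or symbolically. This splits degenerate edges and creates new vertices. A careless perturbation may create many, but one would expect a well-chosen perturbation to create few. This leads to our question:

> *Does an MO-MDP with a small Pareto front always have arbitrarily close neighbors with the distance-one property and a small Pareto front?*

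The answer is no, already for two objectives. Our contributions are:

1. **An Exponential Lower Bound for Every Perturbation.** We construct an MDP with $O(1)$ Pareto vertices such that every nearby MDP with the distance-one property has $2^{\Omega(S)}$ vertices (Theorem 1). The bound persists if neighboring policies may differ in up to $S/3-20$ states.

2. **The Limits of the Obstruction.** One edge can always be resolved cheaply (Proposition 1), so the lower bound must come from a conflict between edges. With two objectives, the best perturbation enlarges the front by a factor $O((SAH)^2)$, where $A$ is the number of actions and $H$ is the effective horizon (Proposition 2). Our example forces a factor $\Omega(H^{0.39})$ with $S=O(\log H)$. An exponentially long horizon is therefore necessary for an exponential lower bound.

## 2 Related work

The geometric approach of [1] was carried over to average-cost problems by Luo and Pappas [2]. Sheebaelhamd et al. [3] treat degenerate edges: if the policies at the two ends differ in $k$ states, then $k$ single switches connect them through Pareto optimal policies. Our result shows that no single perturbation need turn all degenerate edges into short paths of genuine edges.

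Large fronts are known. Etessami et al. [4] give two-objective MDPs with superpolynomially many Pareto vertices, and exponential examples for parametric linear programming go back to Murty [5]. In those examples the output itself is large.

Closest to our work are the results of Black [6] and of Black and Xue [7]. The latter construct a polytope and an objective for which every independent auxiliary objective gives an exponentially long parametric path. For general linear programs, this yields a one-segment front that explodes under every generic perturbation of the objectives. We borrow from [6] the idea of forcing an uncontrolled direction into a thin cone around a hard one. By Proposition 1, however, a one-segment obstruction does not exist for MDPs. We need different edges to impose incompatible requirements, even when the transition kernel is perturbed as well.

The cost of perturbation is a classical concern in computational geometry [8]. Avis, Bremner and Seidel [9] obtain superpolynomial lower bounds for convex hull algorithms from polytopes of growing dimension. Our front lies in the plane and has constant size.

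We use the folding construction familiar from deep networks [10, 11] and the standard reduction of transient models to discounted ones [12]. Proposition 2 combines an isolation argument, in the spirit of [13, 14], with action elimination as in [15].

## 3 A hard MO-MDP

We first fix notation and state the main result. We then outline the construction and give its details.

### 3.1 Preliminaries and main result

An MO-MDP has $S$ states, $A$ actions per state, a transition kernel $P$, rewards $r_1,\dots,r_D$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. As in [1], the initial distribution $\mu$ is positive on every state. Let $\mathbb J$ be the polytope of expected returns, and let $N$ be the number of its Pareto optimal vertices.

The *length* of a Pareto edge is the least number of states in which two deterministic policies attaining its ends differ. The distance-one property says that all Pareto edges have length one.

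**Theorem 1.** *There are absolute constants $A_0,N_0,C_0$ with the following property. Let $n\ge2$, $D\ge2$ and $H\ge C_016^n$. Then there are a $D$-objective MDP $\mathcal M$, with $S=6n+60$, $A=A_0$ and rewards in $[0,1]$, and a number $\eta>0$, such that:*

1. *$\mathcal M$ has at most $N_0$ Pareto vertices.*
2. *Every MDP whose transition probabilities and rewards are entrywise within $\eta$ of those of $\mathcal M$ has at least $3^{n-1}$ Pareto vertices, or has a Pareto edge of length at least $2n+1$.*

If $\gamma$ has $O(n)$ bits, then $\mathcal M$ has polynomial bit size. For $D=2$, dichotomic search [16] finds its front with $O(1)$ single-objective solves. In contrast, any method that first restores the distance-one property by a sufficiently small perturbation, and then visits every vertex, takes exponential time. This includes all symbolic and lexicographic perturbations.

For two objectives, let $V(\lambda)$ be the optimal value function for the reward $r_\lambda=(1-\lambda)r_1+\lambda r_2$. Call $y(\lambda)=(1,\lambda,V(\lambda))$ the *optimal path*. The *slack* of an action is the linear form
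$$
\ell_{sa}(y)=V_s-r_\lambda(s,a)-\gamma P(\cdot\mid s,a)\cdot V
$$
on $\mathbb R^{S+2}$. An action is *tight* if its slack is zero. We use the following standard facts; see [17] for the first two.

- **(B1)** $V(\lambda)$ is the unique vector at which all slacks are nonnegative and every state has a tight action. It is continuous in $\lambda$, $P$ and $r$.
- **(B2)** Since $\mu>0$, a policy maximizes the scalarized return if and only if it uses only tight actions.
- **(B3)** Pareto vertices correspond to the affine pieces of $y$ on $(0,1)$, and Pareto edges correspond to its breakpoints. Indeed, $\mu\cdot V(\lambda)$ is the support function of $\mathbb J$ at $(1-\lambda,\lambda)$, and every $V_s$ is convex.

It is convenient to build a *terminating model*. Such a model has no discount and has substochastic transition vectors $P_{sa}$. Its slacks are $V_s-r_\lambda(s,a)-P_{sa}\cdot V$.

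**Lemma 1.** *Suppose that $h\ge0$ satisfies $1+P_{sa}\cdot h\le h_s\le H$ for all $s,a$. After substituting $V_s=h_s\tilde V_s$, the slacks of the terminating model are positive multiples of the slacks of an MDP with discount factor $1-1/H$.*

The proof is in Appendix A. From now on, the name of a state also denotes its value coordinate.

### 3.2 Construction Overview

The MDP contains three copies of a gadget and 57 control states.

(a) **(Folding)** A gadget has two input signals, and all its actions tie when both vanish. If the signals pass through the origin, the gadget creates one breakpoint. If they narrowly miss the origin, it creates exponentially many. A perturbation can prevent this only by disturbing the gadget's internal relations by an amount comparable to the miss, up to a factor depending on $n$.

(b) **(Reading)** At certain preferences, the optimal policy runs through one gadget about $1/\delta$ times. This amplifies any disturbance inside it. The amplified disturbance becomes the miss of a second gadget, called the *checker*.

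(c) **(Calibration)** A perturbation could try to cancel the reading elsewhere in the MDP. At other preferences, the checker therefore sees the same circuit with the reading switched off. A cancellation then appears as a miss of its own.

Every gadget is read by the other two. To keep the front small, each must be disturbed much less than the most disturbed one. Hence none is disturbed, and the degeneracy survives.

### 3.3 Construction details

**Gadget.** A gadget has three input states $x_1,x_2,x_3$ and $2n+1$ internal states, ordered as $0,(1,1),(1,2),\dots,(n,1),(n,2)$. Its two signals are
$$
\alpha=2(x_1-x_3),\qquad \beta=x_1+x_2-2x_3 .
$$

Each internal state $j$ is specified by a nonzero linear form $d_j$ in the inputs and earlier internal states, with coefficient sum zero. Write $d_j=\kappa_j(P_j^+-P_j^-)\cdot V$, where $\kappa_j=\|d_j\|_1/2$ and $P_j^\pm$ are probability vectors with disjoint supports. State $j$ has two zero-reward actions, $+$ and $-$, with transitions $P_j^\pm$. We scale their slacks as
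$$
\ell_j^\pm=\kappa_j(V_j-P_j^\pm\cdot V).
$$
Thus $d_j=\ell_j^--\ell_j^+$. The form $e_j=\ell_j^-+\ell_j^+$ also has coefficient sum zero, and it equals $|d_j|$ on the optimal path. Starting from $d_0=\beta$ and $t_0=\alpha$, define
$$
d_{k,1}=t_{k-1}+3^{-k}e_0,\qquad d_{k,2}=t_{k-1}-3^{-k}e_0,\qquad t_k=t_{k-1}-e_{k,1}+e_{k,2}. \tag{1}
$$
Let $o$ be the average of the internal values. For $\sigma\in\{+,-\}$, start at a uniformly random internal state and always play $\sigma$. Let $p^\sigma$ be the distribution of the first input reached.

**Lemma 2.** *The gadget is well defined, and the following hold.*

1. *Suppose the internal states satisfy their Bellman equations. If $\alpha>\beta>0$, exactly the $+$ actions are tight. If $\alpha<\beta<0$, exactly the $-$ actions are tight. All actions are tight if and only if $x_1=x_2=x_3$.*
2. *As linear forms, $o-p^\sigma\cdot x=R^\sigma$, where $R^\sigma=\sum_j\nu_j^\sigma\ell_j^\sigma$ and every $\nu_j^\sigma\ge\nu:=5^{-n}/(2n+1)$.*

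**Control states.** Take three disjoint gadgets and a parameter $\delta\in(0,1/2]$. Each gadget $G$ has two *probes* $(G,i)$, $i=1,2$. A probe consists of new states $f_1,f_2,f_3,z$. For each probe $(G,i)$, each gadget $K\ne G$ and each sign $\sigma$, there is a *wire* $(K,G,i,\sigma)$ with a new state $w$.

Probes and wires come with the following actions, for $k=1,2,3$. Each has zero reward and a stochastic transition vector, which can be read off from its slack.

| Action | State | Slack |
|---|---|---|
| loop | $x_k^G$ | $m_k=x_k^G-(1-\delta)o_G-\delta f_k$ |
| clamp | $f_k$ | $g_k=f_k-z$ |
| wire | $x_2^K$ | $\omega_2=x_2^K-\frac12(w+o_G)$ |
| wire | $x_3^K$ | $\omega_3=x_3^K-\frac12(w+p^\sigma\cdot f)$ |

The 9 inputs, 24 probe states and 24 wire states are the *control states*. We write the inputs of gadget $G$ as $x_k^G=u_G+\delta\xi_{G,k}$, with $\xi_{G,3}=0$. The 57 *control coordinates* are all the $u_G,\xi_{G,1},\xi_{G,2},f_k,z,w$. Given these coordinates, we fill in the internal values by their Bellman equations.

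**Tests.** A *setting* is a wire $(K,G,i,\sigma)$ together with a sign $\tau$ for the third gadget $F$. We say that $K$ is the *checker*, $G$ is *read*, and $F$ is *idle*. Each of the 48 settings has two types of tests. In the following equations, $f,z,w$ belong to the setting's probe and wire.

A *calibration* satisfies
$$
\xi_K=0,\qquad f_k=u_G+\xi_{G,k}-(1-\delta)p^\sigma\cdot\xi_G,\qquad w=2u_K-u_G-\delta p^\sigma\cdot\xi_G. \tag{2}
$$
Its *active* actions are the three loops of the probe and the two actions of the wire. A *reading* satisfies (2) and also $\xi_G=0$ and $z=u_G$. In a reading, the three clamps of the probe are active as well.

The control coordinates not assigned by these equations are *free*. There are 51 in a calibration and 48 in a reading. The *center* of each type has the following free coordinates:

- Every $u$ is $0$, and $\xi_F=\tau(1,0,0)$. In a calibration, $\xi_G=\sigma(1,0,0)$.
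- Every free $f_k$ is $-10$, and every free $z$ is $-20$.
- Every free $w$ is $-10$, except that of the twin wire $(F,G,i,\sigma)$, which is $-20$.

The *tests* are obtained from a center by changing one free coordinate by $\pm1/10$. Their total number is $T=48(102+96)$.

**Tour.** Let $\lambda$ range over $[0,9T]$; we rescale this interval at the end. List the tests in a fixed order, and repeat the list three times.

Each entry occupies three unit intervals, during which the control coordinates move linearly along
$$
0\ \to\ \theta^-\ \to\ \theta^+\ \to\ 0 .
$$
Here $\theta^\pm$ is the test with $\xi_{K,1}$ changed to $\pm1/10$. Let $U(\lambda)$ be the resulting vector of all state values, and let $W$ interpolate $25\lambda^2$ linearly between integers. Set
$$
V(\lambda)=U(\lambda)+W(\lambda)\mathbf 1 .
$$

For each control state $s$ and each unit interval, add a *stop action*, unless the interval is a middle interval in which $s$ has an active action. The stop action terminates the process. Its reward is the affine function that agrees with $V_s$ on that interval.

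The midpoints of the middle intervals are the *marked times* $\lambda_v$. The *marked points* are $y_v=(1,\lambda_v,V(\lambda_v))$. Each inherits the setting and type of its test.

**Lemma 3.** *Lemma 1 applies to this model whenever $H\ge(4n+8)/\delta$. The optimal value function is $V$, and it has at most $12T$ affine pieces. At a marked point, the tight actions are exactly:*

- *all internal actions of $K$, and the $\tau$ actions of $F$;*
- *the $\sigma$ actions of $G$ in a calibration, or all internal actions of $G$ in a reading;*
- *one action at each control state, namely the active action if there is one, and otherwise the current stop action.*

*Apart from the internal actions of $K$, these actions stay tight throughout the middle interval and never lead to an internal state of $K$.*

Lemmas 2 and 3 are proved in Appendix A. To obtain $\mathcal M$ for $D=2$, apply Lemma 1 and rescale $\lambda$ to $[0,1]$. Pad every state to $A_0=9T+10$ actions, using copies of existing actions with lower reward. Finally, shift and scale all rewards into $[0,1]$. This proves part 1 of Theorem 1 with $N_0=12T$.

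## 4 Why does every perturbation fail?

The argument has three parts.

1. **Sensitivity of the Checker.** If the front stays small, the checker's slacks are bounded by its internal disturbance.
2. **Stability of Linear Relations.** Linear relations among marked points survive every perturbation of the kernel and rewards.
3. **Amplification.** These relations bound each internal disturbance by a small multiple of the checkers' slacks.

Let $D=2$. Fix a sequence of MDPs $\mathcal M'\to\mathcal M$, each with fewer than $3^{n-1}$ Pareto vertices. It suffices to show that they eventually have an edge of length at least $2n+1$.

We keep the coordinates and slack scalings of Section 3.3, so the perturbed slacks satisfy $\ell'_{sa}\to\ell_{sa}$ as linear forms. Write $y'(\lambda)$ for the perturbed optimal path. All statements below concern sufficiently late terms of the sequence. The notations $O(\cdot)$ and $o(\cdot)$ refer to this sequence, with $n$ and $\delta$ fixed. The letter $C$ denotes absolute constants, independent of $n$ and $\delta$.

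### 4.1 Sensitivity of the Checker

Define $d_j',e_j',R'^\sigma$ as the same combinations of perturbed slacks that $d_j,e_j,R^\sigma$ are of the original slacks. Put
$$
t'_{k-1}=\tfrac12(d'_{k,1}+d'_{k,2}),\qquad \alpha'=t_0',\qquad \beta'=d_0' .
$$
The *defects* of a gadget are the forms
$$
\tfrac12(d'_{k,1}-d'_{k,2})-3^{-k}e_0'\quad(1\le k\le n),\qquad t_k'-t_{k-1}'+e'_{k,1}-e'_{k,2}\quad(1\le k<n).
$$
They measure the failure of (1), and they tend to zero as linear forms.

**Lemma 4.** *For each marked time there is $\lambda_v'\to\lambda_v$ such that the checker's $\alpha'$ vanishes at $y_v':=y'(\lambda_v')$. Let $\varepsilon$ be the largest absolute value of its defects at $y'_v$.*

1. *All internal slacks of the checker at $y_v'$ are at most $4n3^n\varepsilon$.*
2. *If these slacks are all zero, then $\mathcal M'$ has a Pareto edge of length at least $2n+1$.*

**Proof Sketch.** Each layer of (1) folds an interval three times. If the miss $|\beta'(y_v')|$ is much larger than the defects, then $3^{n-1}$ folds appear in the optimal path, which we have excluded. If all slacks vanish, all internal states switch together. The full proof is in Appendix B.

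### 4.2 Stability of Linear Relations

Define three quantities at the points $y_v'$:

- $\varepsilon_1$ is the largest absolute defect of the checker, over all $v$.
- $\varepsilon_2$ is the largest internal slack of the checker, over all $v$.
- $\varepsilon_3$ is the largest internal slack of the gadget being read, over all readings $v$.

Let $\rho=\varepsilon_2+\varepsilon_3$. Since $y_v'\to y_v$, an action that is not tight at $y_v$ is not tight at $y_v'$. Together with Lemma 3, this gives:

> **(∗)** An action that is tight at $y_v$ has perturbed slack at most $\rho$ at $y_v'$. If it is the only tight action of its state at $y_v$, its perturbed slack at $y_v'$ is zero.

The *kernel* of a set of actions is the subspace on which all their unperturbed slacks vanish.

**Lemma 5.** *Suppose that some marked points span the kernel of a set of actions and satisfy $\sum_vc_vy_v=0$. Then there are $c_v'\to c_v$ such that, for every sequence of linear forms $\chi'\to0$,*
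$$
\sum_vc_v'\,\chi'(y_v')=o(\rho).
$$

The proof is in Appendix C. The error is small compared with $\rho$, even if $\rho$ is far smaller than the perturbation itself. This lets us handle perturbations with widely separated scales.

### 4.3 Amplification

**Lemma 6.** *There is an absolute integer constant $C_1\ge1$ such that*
$$
\varepsilon_1\le C_1\varepsilon_3+o(\rho),\qquad \nu\,\varepsilon_3\le C_1\delta\,\varepsilon_2+o(\rho).
$$

**Proof Sketch.** The points where a gadget is read span the points where it is the checker. This gives the first inequality. Comparing a reading with its calibrations bounds $R'^\sigma/\delta$. A relation with positive weights between the readings of the two signs then bounds $R'^{-\sigma}/\delta$ as well. The full proof is in Appendix D.

**Proof of Theorem 1.** Take $\delta=\nu/(8C_1^2n3^n)$. Then $(4n+8)/\delta\le Cn^315^n\le C_016^n$ for a suitable $C_0$. By Lemmas 4 and 6,
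$$
\varepsilon_2\le4n3^n\varepsilon_1\le4C_1n3^n\varepsilon_3+o(\rho)\le\tfrac12\varepsilon_2+o(\rho).
$$
Hence $\varepsilon_2=o(\rho)$, and then $\varepsilon_3=o(\rho)$. So $\rho=o(\rho)$, which means that $\rho=0$ eventually. Lemma 4 now gives a long edge. This settles $D=2$.

For $D>2$, append zero rewards to $\mathcal M$. Given a nearby $\mathcal M'$, consider the preferences $(1-\lambda,\lambda,q_3,\dots,q_D)$ with $q\in(0,1)^{D-2}$. Normal cones of faces of dimension at least two have dimension at most $D-2$. Thus, for almost every $q$, this segment of preferences avoids them and meets the normal cone of each edge at most once.

Fix such a $q$, and add $\sum_{k\ge3}q_kr_k'$ to both $r_1'$ and $r_2'$. The resulting two-objective MDP is within $D\eta$ of the two-objective example. Its Pareto vertices and edges correspond to distinct Pareto vertices and edges of $\mathcal M'$, attained by the same policies. The claim follows after decreasing $\eta$. ∎

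## 5 Evaluation of the Lower Bound

The construction uses several degenerate edges and a long horizon. The next two results, proved in Appendix E, explain both features.

### 5.1 Resolving a Single Edge

**Proposition 1.** *Let $\lambda_0$ be a breakpoint of a two-objective MDP. There is a neighborhood $I$ of $\lambda_0$ such that some arbitrarily small reward perturbations have at most $S$ breakpoints in $I$, all with edges of length one.*

So each edge of $\mathcal M$ has a good perturbation of its own. Theorem 1 says that no perturbation is good for all of them.

### 5.2 Dependence on the Horizon

**Proposition 2.** *Every two-objective MDP with $N$ Pareto vertices has arbitrarily small reward perturbations with the distance-one property and at most $25N(SAH)^2$ Pareto vertices.*

With $H=C_016^n$, Theorem 1 forces $\Omega(H^{\log3/\log16})$ vertices, where the exponent exceeds $0.39$. Here $N$ and $A$ are constant and $S=O(\log H)$. Up to factors polynomial in $S$ and $A$, the worst-case cost of the best perturbation is therefore $H^{\Theta(1)}$.

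## 6 Conclusion and Future Directions

The distance-one property holds almost everywhere, but restoring it can turn a front of constant size into one of exponential size. An output-sensitive algorithm for all MO-MDPs therefore cannot simply enumerate the front of an infinitesimally perturbed instance. Algorithms that handle ties directly are not subject to this bound.

The exact exponent of $H$ remains open between $0.39$ and $2$. We have not quantified $\eta$, and our constants $A_0$ and $N_0$ are of order $10^5$. It would be interesting to know whether two actions suffice, and how few edges can conflict.

## Appendix A: Supporting Lemmas

**Proof of Lemma 1.** After the substitution, the coefficients of $\tilde V$ in the slack of $(s,a)$ sum to $k=h_s-P_{sa}\cdot h\ge1$. Divide the slack by $kH$. The coefficients now sum to $1-\gamma$, the coefficient of $\tilde V_s$ is at most $1$, and the others are nonpositive. So this part of the slack equals $\tilde V_s-\gamma\tilde P\cdot\tilde V$ for a probability vector $\tilde P$. ∎

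**Proof of Lemma 2.** All forms in (1) have coefficient sum zero. The form $d_{k,i}$ is nonzero, because it involves state $0$ if $k=1$, and state $(k-1,1)$ if $k>1$.

We have $\|e_j\|_1=2\|d_j\|_1$ and $\|t_0\|_1=\|d_0\|_1=4$. Therefore
$$
\|d_{k,i}\|_1\le\|t_{k-1}\|_1+3,\qquad \|t_k\|_1+3\le5(\|t_{k-1}\|_1+3).
$$
Hence $\kappa_j\le5^n$. The coefficients of every $d_j$ lie in $3^{-n}\mathbb Z$, so the transition vectors and $p^\pm$ have polynomial bit size.

If $\alpha>\beta>0$, induction gives
$$
t_k=\alpha-(1-3^{-k})\beta,\qquad d_{k,i}\ge\alpha-\beta>0. \tag{3}
$$
The negative case is symmetric. Equal inputs make all internal values equal, so all actions are tight. Conversely, if all actions are tight, then $\beta=d_0=0$ and $\alpha=\frac12(d_{1,1}+d_{1,2})=0$, so the inputs are equal.

For part 2, substitute $V_j=P_j^\sigma\cdot V+\ell_j^\sigma/\kappa_j$ repeatedly into $o$. The coefficient $\nu_j^\sigma$ is the probability of visiting $j$, divided by $\kappa_j$. That probability is at least $1/(2n+1)$. ∎

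**Proof of Lemma 3.** Put $X=(2n+4)/\delta$. Let $h=1$ on the states $z$ and $w$, $h=2$ on the states $f_k$, and $h=X$ on inputs. Let $h=X+j$ on the $j$-th internal state of a gadget, for $1\le j\le2n+1$. The conditions of Lemma 1 for loops and wires follow from
$$
1+(1-\delta)(X+2n+1)+2\delta\le X,\qquad 1+\tfrac12(1+X+2n+1)\le X .
$$
The other conditions are immediate, and $h\le2X$.

Consider $U$ on a middle interval. There $|u|\le0.1$ and $\|\xi\|_\infty\le1.1$ for every gadget. So inputs and internal values lie in $[-1,1]$, and $o=u+\delta\hat o$ with $|\hat o|\le1.1$.

The condition $\alpha>\beta>0$ reads $\xi_1>|\xi_2|$, and similarly for the other sign. Lemma 2 thus gives the stated tight internal actions, and also $\hat o_G=p^\sigma\cdot\xi_G$.

A loop has slack $\delta(u+\xi_k-(1-\delta)\hat o-f_k)$. By (2), this vanishes for the active loops. Also $p^\sigma\cdot f=o_G$ and $w=2u_K-o_G$, so both active wire slacks vanish. In a reading, $f_k=z$.

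The active probe has $|f_k|\le3$. Every free $f_k$ is within $0.1$ of $-10$, every free $z$ is at most $-19.9$, and every free $w$ is at most $-9.9$. So inactive loops, clamps and wire actions have slacks at least
$$
\delta(9.9-2.3),\qquad 9.8,\qquad -1+\tfrac12(9.9-3),
$$
respectively. All three are positive.

On an outer interval, $U$ is a nonnegative multiple of its value at an end of the middle interval. So all these slacks remain nonnegative. Adding $W\mathbf 1$ does not change them.

For a control state, the slopes of $U_s$ are at most $21$ in absolute value. The slope of $W$ increases by $50$ at each integer. Hence $V_s$ is convex, with a strict kink at each interior integer. A stop action is therefore tight on its own interval and has positive slack elsewhere. Thus (B1) holds, with the stated tight actions.

Active actions lead only to control states and to internal states of $G$. Finally, $V$ is affine on each outer interval and on each half of a middle interval. This gives at most $4\cdot3T$ pieces. ∎

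## Appendix B: Sensitivity of the Checker

**Proof of Lemma 4.** By continuity, there is a fixed open interval $I$ around $\lambda_v$, inside the middle interval, on which only actions tight at $y_v$ can be tight in $\mathcal M'$. So every affine piece of $y'$ on $I$ comes from a policy $\pi$ that uses only such actions.

By the last assertion of Lemma 3, the unperturbed value of $\pi$ agrees with $V$ on $I$, except possibly at the internal states of $K$. The perturbed value of $\pi$ converges to the unperturbed one as an affine function of $\lambda$. There are finitely many policies. Therefore, uniformly over the pieces of $y'$ on $I$, the slopes of $\alpha'$, of $\beta'$, and of each defect are
$$
2\delta/5+o(1),\qquad \delta/5+o(1),\qquad o(1), \tag{4}
$$
respectively. In particular, $\alpha'$ has a unique zero $\lambda_v'$ in $I$, and $\lambda_v'\to\lambda_v$.

Let $Z(t,c)=t-|t+c|+|t-c|$. This function is 2-Lipschitz in $c$, and 1-Lipschitz in $t$ when $c\ge0$. For $c>0$, it maps each third of $[-3c,3c]$ affinely onto $[-c,c]$. Along $y'$, define
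$$
\hat t_0=\alpha',\qquad \hat t_k=Z(\hat t_{k-1},3^{-k}|\beta'|).
$$
We have $e_j'=|d_j'|$ along $y'$. So, at a point where all defects are at most $\bar\varepsilon$ in absolute value, induction gives
$$
|t_k'-\hat t_k|\le3k\bar\varepsilon,\qquad \bigl|d'_{k,i}-(\hat t_{k-1}\pm3^{-k}|\beta'|)\bigr|\le3n\bar\varepsilon, \tag{5}
$$
with the plus sign for $i=1$ and the minus sign for $i=2$.

**(1)** Let $b=\beta'(y_v')$, so that $b\to0$. Suppose that $|b|>4n3^n\varepsilon$ along a subsequence. Consider the subinterval of $I$ on which $\alpha'/b$ ranges over $[-1,3]$. By (4), on this subinterval,
$$
\beta'/b=1+\alpha'/(2b)+o(1)\ge\tfrac12-o(1),
$$
and the defects are at most $\varepsilon+o(|b|)$. At its two ends, $\alpha'/\beta'$ equals $-2+o(1)$ and $6/5+o(1)$. So $\alpha'/|\beta'|$ crosses all of $[-1,1]$.

The ratio $\hat t_{n-1}/|\beta'|$ is a function of $\alpha'/|\beta'|$. At the $3^{n-1}+1$ equally spaced points of $[-1,1]$, this function alternates between $-3^{1-n}$ and $3^{1-n}$. By (5),
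$$
|t'_{n-1}-\hat t_{n-1}|\le(\tfrac34+o(1))3^{-n}|b|<3^{1-n}|\beta'| .
$$
So the linear form $t'_{n-1}$ changes sign at least $3^{n-1}$ times along $y'$. Then $y'$ has at least $3^{n-1}$ affine pieces, contrary to our assumption.

Hence $|b|\le4n3^n\varepsilon$. At $y_v'$ all $\hat t_k$ vanish, so (5) gives $|d'_{k,i}|\le|b|/3+3n\varepsilon\le4n3^n\varepsilon$. The two slacks of state $j$ are $0$ and $|d_j'|$, which proves part 1.

**(2)** Suppose that all internal slacks vanish at $y_v'$. Then so do $\alpha'$, $\beta'$ and the defects. By (4), at $\lambda_v'+\Delta\in I$ we have $\alpha'=(2\delta/5+o(1))\Delta$ and $\beta'=(\delta/5+o(1))\Delta$, and the defects are $o(1)|\Delta|$.

By (3) and (5), every $d_j'$ has the sign of $\Delta$. So the checker has only $-$ actions tight to the left of $\lambda_v'$, and only $+$ actions tight to the right. Thus $\lambda_v'$ is a breakpoint. By (B2), any policies attaining the two adjacent vertices differ at all $2n+1$ internal states. ∎

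## Appendix C: Stability of Linear Relations

**Proof of Lemma 5.** Let $E$ be the set of actions, let $L$ be its kernel, and let $\Pi$ be the orthogonal projection onto $L$. The vectors $\Pi y_v'$ converge to the spanning family $y_v$. By adjusting the coefficients on a basis chosen from this family, we obtain $c_v'\to c_v$ with $\sum_vc_v'\Pi y_v'=0$.

Thus $\hat y=\sum_vc_v'y_v'$ lies in $L^\perp$. The slacks of $E$ define an injective linear map on $L^\perp$. So the corresponding perturbed maps are uniformly bounded below on $L^\perp$. By (∗), their values at $\hat y$ are $O(\rho)$. Hence $\|\hat y\|=O(\rho)$, and $\chi'(\hat y)=o(\rho)$. ∎

We next list the relations to which Lemma 5 is applied. A linear combination is *bounded* if the absolute values of its coefficients sum to at most an absolute constant.

**Lemma 7.**

1. *Fix a setting. Its marked calibrations span the kernel of the following actions: all internal actions of $K$, the $\sigma$ actions of $G$, the $\tau$ actions of $F$, and the active loops and wire actions. Each marked reading of the setting is a bounded combination of these calibrations.*

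2. *Fix a probe $(G,i)$, and assign a sign to each of the other two gadgets. Let $Y_i$ be the set of marked readings of this probe in which the idle gadget has its assigned sign. Then $Y_i$ spans the kernel of the following actions: all internal actions of $G$, the actions of the assigned signs, and the loops and clamps of the probe. Moreover, $\sum_{v\in Y_i}\sigma_vc_vy_v=0$ with all $c_v\in[1/8,1]$, where $\sigma_v$ is the sign of the wire.*

3. *The set $Y_1\cup Y_2$ spans the kernel of all internal actions of $G$ together with the actions of the assigned signs. Every marked point in this kernel is a bounded combination of $Y_1\cup Y_2$.*

**Proof.** By Lemma 3, each family lies in the stated kernel. Each kernel has the form $\mathbb R^2\times L_0$. Every gadget has a fixed tight policy on $L_0$, so an element of $L_0$ is a linear function of its control coordinates.

Call a vector *available* if it is a bounded combination of the family under consideration. The numbers $\lambda_v$ and $W(\lambda_v)=25(\lambda_v^2+1/4)$ do not depend on $n$ or $\delta$. The second difference of the three visits to a test makes $(0,0,\mathbf 1)$ available. The first difference then makes $(0,1,0)$ available. Consequently, $(1,0,U)$ is available for each test $U$ of the family.

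Subtract the two tests that move the same free coordinate. This shows that the direction of each free coordinate is available, with the dependent coordinates following their defining equations. All control coordinates of all tests are at most $21$ in absolute value. So, for the spanning and boundedness claims, it suffices to obtain the coordinate directions of $L_0$.

In part 1, $L_0$ is defined by (2). Its coordinates are exactly the free ones.

In part 2, $L_0$ is defined by $\xi_G=0$ and by $f_k=z=u_G$ on the probe. The family contains four settings, with two choices of checker and two choices of $\sigma$. Each $w$ is free in at least one of them. The $\xi$-coordinates of another gadget are free when that gadget is idle. The other probes are always free. Moving a coordinate $u$ also moves the active $w$ by a bounded amount, which we can subtract. So all coordinate directions are available.

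In part 3, $L_0$ is defined by $\xi_G=0$. Each probe of $G$ is free in the readings of the other probe. This supplies the remaining directions.

It remains to find the relation in part 2. A test is visited at the times $3Tt$, $3T(t+1)$ and $3T(t+2)$, for some $t\in(0,1)$. Put $a=1/2-t$, and give these visits the weights
$$
\tfrac12(a^2-a+\tfrac12),\qquad \tfrac12-a^2,\qquad \tfrac12(a^2+a+\tfrac12).
$$
These weights lie in $[1/8,1]$ and sum to $1$. They give $\lambda/(3T)$ mean $3/2$ and variance $1/2$. So the weighted averages of $\lambda$ and of $W(\lambda)$ are the same for every test.

The 96 reading tests of a setting average to their center. It therefore suffices to check that the two centers with $\sigma=+$ have the same sum as the two with $\sigma=-$. In both sums, each of the four wires attached to $(G,i)$ has coordinate $-20$, by the choice of the twin wire. The other control coordinates do not depend on $\sigma$. Both sums lie in $L_0$, so they are equal. ∎

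## Appendix D: Amplification

**Proof of Lemma 6.**

**(1) Defects.** Let $y_v$ be a marked point with checker $K$ and signs $\sigma,\tau$. Apply Lemma 7(3) to the gadget $K$, assigning $\sigma$ to $G$ and $\tau$ to $F$. By Lemma 3, $y_v$ lies in the corresponding kernel. So it is a bounded combination of a spanning family of readings of $K$.

A defect $\chi'$ of $K$ is a combination of internal slacks of $K$, with absolute coefficients summing to at most $8$. Hence $|\chi'|\le8\varepsilon_3$ at those perturbed readings. Since $\chi'\to0$, Lemma 5 applies to this family together with $y_v$. It gives $|\chi'(y_v')|\le C\varepsilon_3+o(\rho)$. This is the first inequality.

**(2) The sign being read.** Fix a setting. By Lemma 2 and the definition of the loops,
$$
R_G^\sigma+p^\sigma\cdot m=\delta(o_G-p^\sigma\cdot f).
$$
Also $\beta_K-\alpha_K/2=x_2^K-x_3^K=\omega_2-\omega_3+\frac12(o_G-p^\sigma\cdot f)$. Therefore the form
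$$
\chi'=\beta_K'-\tfrac12\alpha_K'-\omega_2'+\omega_3'-\frac{R_G'^\sigma+p^\sigma\cdot m'}{2\delta}
$$
tends to zero.

At all perturbed marked points of the setting, $\alpha_K'$, $\omega_2'$, $\omega_3'$ and $m'$ vanish, by Lemma 4 and (∗). Moreover, $|\beta_K'|\le\varepsilon_2$ there. At a calibration, $R_G'^\sigma$ vanishes too, so $|\chi'|\le\varepsilon_2$.

Lemmas 7(1) and 5 now give $|\chi'|\le C\varepsilon_2+o(\rho)$ at every reading of the setting. At a reading, $\chi'=\beta_K'-R_G'^\sigma/(2\delta)$. Hence every reading $v$ satisfies
$$
R_G'^{\sigma_v}(y_v')\le C\delta\varepsilon_2+o(\rho). \tag{6}
$$

**(3) The opposite sign.** Fix a probe of $G$. We have $R_G^+-R_G^-=(p^--p^+)\cdot x^G$ and
$$
x_k^G=m_k+\delta g_k+(1-\delta)o_G+\delta z .
$$
The entries of $p^--p^+$ sum to zero. So the form
$$
R_G'^+-R_G'^--(p^--p^+)\cdot(m'+\delta g')
$$
tends to zero. At the perturbed readings of this probe, $m'$ and $g'$ vanish. Lemmas 7(2) and 5 give
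$$
\sum_{v\in Y_i}c_v'\,R_G'^{-\sigma_v}(y_v')=\sum_{v\in Y_i}c_v'\,R_G'^{\sigma_v}(y_v')+o(\rho).
$$
Every term on the left is nonnegative, and eventually $1/9\le c_v'\le2$. The number of terms is an absolute constant. So (6) also holds with $-\sigma_v$ in place of $\sigma_v$, for a larger $C$.

Every reading belongs to some family $Y_i$. By Lemma 2, each internal slack of $G$ is at most $\max(R_G'^+,R_G'^-)/\nu$. This proves the second inequality. ∎

## Appendix E: Limits of the Obstruction

**Proof of Proposition 1.** Let $B$ be the set of deterministic policies that are optimal at $\lambda_0$. On a fixed neighborhood $I$ of $\lambda_0$, only members of $B$ can be optimal after a sufficiently small perturbation.

First add $(\lambda-\lambda_0)$ times a small generic vector to $r_\lambda$. Since $\mu>0$, distinct deterministic policies have distinct occupancy measures. So the scalarized returns of the members of $B$ now have distinct slopes. Let $\pi_0$ and $\pi_k$ have the least and the greatest slope, where $k\le S$ is the number of states in which they differ.

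For $\pi\in B$, let $Q(\pi)\subseteq B$ be the set of policies that agree with $\pi_0$ or with $\pi$ at each state. Suppose that $\pi_i$ has the greatest slope in $Q(\pi_i)$ and is at distance $i$ from $\pi_0$. Let $\pi_{i-1}$ have the second greatest slope in $Q(\pi_i)$.

Slopes are returns of a single-objective MDP. By policy improvement, $\pi_{i-1}$ has a better neighbor in $Q(\pi_i)$, and this neighbor must be $\pi_i$. Let $a_i$ be the one action that $\pi_i$ uses and $\pi_{i-1}$ does not. Then $Q(\pi_{i-1})$ consists of the members of $Q(\pi_i)$ that avoid $a_i$, and $\pi_{i-1}$ has the greatest slope in it. So the recursion continues down to $\pi_0$.

For small $\zeta>0$, lower both rewards of $a_i$ by $\zeta^{k+2-i}$. Lower both rewards by $\zeta$ for every action used by neither $\pi_0$ nor $\pi_k$. Plot each policy by its slope and its return at $\lambda_0$. We claim that the upper convex hull of $Q(\pi_i)$ has the vertices $\pi_0,\dots,\pi_i$.

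This follows by induction. The policies that use $a_i$ lie below all of $Q(\pi_{i-1})$ by $\Theta(\zeta^{k+2-i})$, while the vertical spread of $Q(\pi_{i-1})$ is $O(\zeta^{k+3-i})$. Except for $\pi_i$, they all have slopes between those of $\pi_0$ and $\pi_{i-1}$. So $\pi_i$ is appended to the hull, and nothing else changes.

The remaining members of $B$ lie lower still and have intermediate slopes. Hence the optimal policies on $I$ are, in order, among $\pi_0,\dots,\pi_k$. ∎

**Proof of Proposition 2.** Add $\zeta q$ to both rewards, where $q$ is uniform on $[0,1]^{SA}$ and $\zeta$ is small. The breakpoints, together with $0$ and $1$, are $N+1$ points. Cut $[0,1]$ at the midpoints between consecutive ones.

On the part that contains the point $\lambda_0$, only actions tight at $\lambda_0$ can be tight after the perturbation. Keep only these actions, subtract $V(\lambda_0)$ from the values, and divide by $\zeta$. The result is an MDP with reward $q+tg$, where $g=r_2-r_1$ and $t=(\lambda-\lambda_0)/\zeta$.

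*Edge lengths.* Fix a deterministic policy and two actions that it does not use. The pair of their advantages for the reward $q$ has a density on $\mathbb R^2$. So, almost surely, there is no $t$ at which both advantages for $q+tg$ vanish. Hence at most $S+1$ actions are ever tight together, and every edge has length one. Almost surely, $t=0$ is not a breakpoint.

*Number of breakpoints.* Consider $t>0$. Replace $g$ by its advantage function under a policy that is optimal for $g$. This does not change which actions are tight. Now $g\le0$, and every state has an action with $g=0$. The optimal values therefore lie in $[0,H]$, and an action $j$ with $tg_j<-H$ is not tight.

So we may replace $tg$ by its coordinatewise truncation $c(t)=\max(tg,-2H)$. The path $c$ has length at most $2HSA$ in the supremum norm. Divide it into at most $2HSA/\Delta+1$ steps of length at most $\Delta$.

Let $j=(s,a)$ be an action at a state that has another action. Let $V^{-j}(t)$ be the optimal value function with $j$ removed. Then $j$ is tight if and only if
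$$
q_j\ge V_s^{-j}(t)-\gamma P(\cdot\mid s,a)\cdot V^{-j}(t)-c_j(t).
$$
The right side is independent of $q_j$. Within one step it varies by at most $(2H+1)\Delta\le3H\Delta$. So the set of tight actions changes within a given step with probability at most $3HSA\Delta$.

Let $\Delta\to0$. By Fatou's lemma, the expected number of breakpoints with $t>0$ is at most $6(SAH)^2$. The same bound holds for $t<0$. Hence some $q$ gives the distance-one property with at most
$$
1+12(N+1)(SAH)^2\le25N(SAH)^2
$$
Pareto vertices. ∎
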